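# Deterministic Few-Queried Smoothing for Euclidean Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing makes any black-box classifier provably robust in $\ell_2$, but the smoothed classifier is an integral that can only be estimated. An exactly computable substitute is known for $\ell_1$, and the Euclidean case has been open. We construct one. For any fixed $\gamma>0$, it averages $O(d\log^{1+\gamma}d)$ queries, whose locations and weights are computed in polynomial time from a table that is drawn once. Its certificate is the Gaussian one up to an arbitrarily small loss, and it holds for all classifiers and all real inputs simultaneously. At least $d+1$ queries are necessary. The construction rests on a device from single-queried gradient estimation: an unbiased weight that vanishes where the query switches.

## 1 Introduction

A trained classifier is often available only as a **black box**. We can evaluate the score $Q(z)\in[0,1]$ of a class at any $z\in\mathbb R^d$, and we know nothing about how this score varies. Randomized smoothing replaces $Q$ by
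$$v(x;Q):=\mathbb E_{\xi\sim N(0,I_d)}\left[Q(x+\sigma\xi)\right],\qquad x\in[0,1]^d .$$
Write $\varphi,\Phi$ for the standard normal density and distribution function, and let $I(p):=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. Whatever $Q$ is,
$$\sigma\|\nabla v\|_2\le I(v)\le \frac1{\sqrt{2\pi}} .\tag{1}$$
This dimension-free inequality gives the standard $\ell_2$ robustness certificate (Cohen et al., 2019; Salman et al., 2019).

No finite number of queries determines $v$, so both the prediction and the certificate are Monte Carlo estimates. Levine and Feizi (2021) removed this defect for $\ell_1$ by designing a smoothing that can be evaluated exactly, and they left other norms open. Their bound loses a factor $\sqrt d$ when converted to $\ell_2$. This leads to the problem of **deterministic Euclidean smoothing**: is there an average
$$V(x;Q)=\sum_z p_z(x)\,Q(z),$$
with few nonzero terms at each $x$, that satisfies nearly the same inequality as (1) for every $Q$?

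We show that there is. Our method is **Gated Deterministic Smoothing (GDS)**, shown in Algorithm 1. For fixed $\sigma,\varepsilon,\gamma$, it compares with the alternatives as follows.

| Method | Queries | $\ell_2$ Lipschitz bound valid for every $Q$ |
|---|---|---|
| Gaussian smoothing | not finite | $1/(\sigma\sqrt{2\pi})$ |
| Monte Carlo with frozen noise | finite | none |
| Deterministic $\ell_1$ smoothing, quantized inputs | finite | $O(\sqrt d/\sigma)$ |
| Simplicial interpolation on a grid of side $\sigma$ | $d+1$ | $O(\sqrt d/\sigma)$ |
| **GDS (Theorem 3.4)** | $O(d\log^{1+\gamma}d)$ | $(1/\sqrt{2\pi}+\varepsilon)/\sigma$ |

GDS also recovers the sharper first inequality in (1), up to $\varepsilon$. For a classifier chosen in advance, it approximates $v$ and $\nabla v$ uniformly on the cube. Section 4 shows that the number of queries is optimal up to the logarithmic factor.

The starting point is the Easy Stochastic Gradient of Sornwanee (2026). That estimator chooses one query by thresholding a noisy score. It multiplies the answer by a weight that vanishes at the threshold and is normalized to leave no bias. We use a further consequence of this design: the estimator stays continuous for every oracle after its noise has been fixed.

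The result has one qualification. GDS reads a table of polynomial size that depends on neither the classifier nor the input. A random table works with probability at least $1-2^{-d}$, but we give no explicit table and no efficient test of a given one.

> **Algorithm 1: Gated Deterministic Smoothing (GDS)**
>
> **Input:** point $x$, oracle $Q(\cdot)$, and a fixed table of $n$ probes (Section 3.2).
>
> 1. **For** each probe:
>    - List the stored points of each coordinate, with their Gaussian weights.
>    - Move up a binary tree on the coordinates. At each node, pair the lists of the two children, reweight by (3), and keep the pairs whose cost (4) is below $A-2$.
>    - At the root, compute the weights $\omega_z(x)$ by (5). At most one is nonzero.
> 2. Query $Q$ at the points of nonzero weight.
>
> **Return:** $\sum_z\omega_z(x)Q(z)\big/\sum_z\omega_z(x)$, with sums over all probes.

**Why freezing the noise does not work.** One could draw $\xi_1,\dots,\xi_k$ once and use $\frac1k\sum_jQ(x+\sigma\xi_j)$. The queries then move with $x$. Two arbitrarily close inputs can have disjoint query sets, and some $Q$ equals $0$ on one set and $1$ on the other. If the inputs are quantized and $Q$ is independent of the noise, a union bound makes this average accurate everywhere. That argument fails once $Q$ is trained with the noise, or is supplied by someone who has seen it.

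The query points must therefore stay fixed while their weights move. As $x$ crosses the cube, points must enter and leave continuously. Their combined rate of change must be dimension-free at every $x$ and in every direction.

## 2 Related Work

Our problem touches (i) certified robustness by smoothing, (ii) partitions of space and sparse routing, and (iii) unbiased sampling with continuous weights.

### 2.1 Randomized and deterministic smoothing

Certificates from noise were developed by Lecuyer et al. (2019). Cohen et al. (2019) found the tight Gaussian certificate, and Salman et al. (2019) derived it from a Lipschitz bound.

Exactly computable black-box smoothings exist for patch attacks, for $\ell_1$, and for $\ell_p$ with $p<1$ (Levine and Feizi, 2020; 2021; 2022). On inputs with $q$ quantization levels, the $\ell_1$ certificate also implies an $\ell_2$ radius of order $\sqrt{\sigma/q}$, which vanishes as the grid is refined. Gaussian smoothing can be evaluated exactly for special models, such as ensembles of decision stumps (Horváth et al., 2022). We know of no earlier black-box smoothing with polynomially many queries and a dimension-free $\ell_2$ Lipschitz constant on real inputs.

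### 2.2 Partitions and sparse routing

Random partitions can separate two points with probability proportional to their Euclidean distance (Charikar et al., 1998; Kindler et al., 2012). Averaging over all partitions gives a Lipschitz partition of unity, a tool used for Lipschitz extension by Lee and Naor (2005). An average over finitely many partitions is discontinuous. The Euclidean constructions just cited also take exponential time to locate a point, an obstacle discussed by Hopkins et al. (2024).

Random coverings of density $O(d\log d)$ go back to Rogers (1957), and the threshold $d+1$ is familiar from deterministic rounding (Vander Woude et al., 2022). Weights that fade near a switching boundary are used in weighted frames (Dym et al., 2024) and in sparse mixtures of experts (Tran Huu et al., 2026). Our construction can be read as a sparse router whose experts are the query points.

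### 2.3 Unbiased sampling with continuous weights

Identity (2) below is the good-tuple identity of Sornwanee (2026), with a logarithmic encoding and exponential noise. With a step function as the gate, it becomes threshold sampling (Duffield et al., 2005). Differentiable but biased resampling is studied by Corenflos et al. (2021).

Merging and thinning lists along a tree is the pattern of Wagner (2002) and of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Fixing a collection of seeds by a union bound follows Newman (1991). Our analysis adds control of the derivative, through all the merges and uniformly in the input.

## 3 Deterministic Smoothing

We first specify the objects that we are looking for. Norms are Euclidean and logarithms are natural.

**Definition 3.1.** A *$k$-queried router* consists of a finite set $Z\subset\mathbb R^d$ and Lipschitz functions $p_z:[0,1]^d\to[0,1]$, for $z\in Z$. At each $x$, these functions sum to $1$ and at most $k$ of them are nonzero. The smoothing of $Q$ is $V(x;Q):=\sum_zp_z(x)Q(z)$.

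The set $Z$ may be exponentially large, since it is never listed. The next observation removes the oracle from the analysis. Write $\partial_u$ for the derivative in direction $u$.

**Proposition 3.2.** Let finitely many weights $\omega_z\ge0$ be differentiable at $x$, with $W:=\sum_z\omega_z>0$. For $Q$ with values in $[0,1]$, put $V:=\sum_z\omega_zQ(z)/W$. Then, for every $u$ and every $\lambda\ge0$,
$$\partial_uV\le\lambda V+\frac{\sum_z(\partial_u\omega_z-\lambda\omega_z)_++|\partial_uW|}{W}.$$

*Proof.* We have $W\partial_uV=\lambda WV+\sum_zQ(z)(\partial_u\omega_z-\lambda\omega_z)-V\partial_uW$. Both $Q(z)$ and $V$ lie in $[0,1]$. ∎

### 3.1 Gated Deterministic Smoothing

**Definition 3.3.** A nondecreasing differentiable function $f:\mathbb R\to[0,\infty)$ is a *good gate* of height $H\ge1$ if

1. $f(t)=0$ for $t\le0$;
2. $f\le H$, $f'\le H$, and $f'$ is $H$-Lipschitz;
3. $\int_0^\infty f(t)e^{-t}dt=1$.

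Its *defect* is $\theta:=\int_0^\infty|f'(t)-f(t)|e^{-t}dt$.

Because $f(0)=0$, integration by parts gives $\int_0^\infty f'(t)e^{-t}dt=1$. In particular, $\theta\le2$. For a standard exponential variable $E$ and $p\in(0,1]$,
$$\mathbb E\,f(\log p+E)=p,\qquad \mathbb E\,f'(\log p+E)=p.\tag{2}$$
Thus a point of weight $p$ need only be queried with probability $p$. Its weight and the derivative of its weight both remain unbiased. Since $f'\ge0$, the expected absolute value of the derivative is preserved too. This is the reason that we can retain the constant $1/\sqrt{2\pi}$.

We count operations on real numbers, including $\exp$, $\log$, $f$ and fractional parts, at unit cost. Fractional parts are taken only of numbers with polynomially many digits before the point.

**Theorem 3.4.** Let $f$ be a good gate of height $H$ and defect $\theta$. Let $d\ge1$, $\sigma>0$ and $\varepsilon,\gamma\in(0,1]$, and put $L:=\log(4d\lceil1/\sigma\rceil H/\varepsilon)$. There is a random table such that, with probability at least $1-2^{-d}$, Algorithm 1 computes a router with the following properties.

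1. **Queries.** The router is $k$-queried, with $k=O(H^2\varepsilon^{-2}dL^{1+\gamma})$.
2. **Time.** The size of the table, and the running time at every $x$, are at most
$$\exp\!\Big(O\big(L/\gamma+\varepsilon^{-1}\sqrt L\log(2L)\big)\Big).$$
3. **Robustness.** For every $Q:\mathbb R^d\to[0,1]$ and almost every $x\in[0,1]^d$,
$$\sigma\|\nabla V(x;Q)\|\le\min\Big\{\frac1{\sqrt{2\pi}},\ I(V(x;Q))+\theta\Big\}+\varepsilon .$$

Moreover, fix a Borel function $Q:\mathbb R^d\to[0,1]$ before drawing the table. With probability at least $1-2^{-d}$, the three properties hold together with the following one.

4. **Fidelity.** We have $|V(x;Q)-v(x;Q)|\le\varepsilon$ for every $x\in[0,1]^d$, and $\sigma\|\nabla V(x;Q)-\nabla v(x;Q)\|\le\varepsilon$ for almost every such $x$.

The implied constants are absolute.

For fixed $f,\sigma,\varepsilon$, the time is $d^{O(1/\gamma)}$. Choosing $\gamma$ of order $1/\log\log d$ gives $O(d\log d)$ queries in time $d^{O(\log\log d)}$. The proof is in Appendix B.

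### 3.2 Single-Queried Probe

The table consists of independent *probes*, each of which requests at most one query. Rescale so that $\sigma=1$ and the inputs lie in $X:=[0,D]^d$, where $D$ is the original $\lceil1/\sigma\rceil$. For a large absolute constant $C_0$, set
$$A:=\lceil C_0L\rceil,\qquad w:=\frac{C_0\sqrt A}{\varepsilon}+\frac{4A}{\gamma\log A},\qquad K:=e^{A/w},\qquad T:=w\log(2A),$$
$$M:=\lceil e^{3T+A}\rceil,\qquad \nu:=e^{-A},\qquad \tau:=2\lceil C_0dA\rceil,\qquad n:=\Big\lceil \frac{C_0H^2K^4dA}{\varepsilon^2\nu}\Big\rceil .$$
Note that $K^4\le A^\gamma$. Let $g$ be the probability density on $\mathbb R$ proportional to $\exp(-\cosh(t/w))$.

**Stored randomness.** Arrange the coordinates as the leaves of a binary tree of height $\lceil\log_2d\rceil$. We identify a node $\alpha$ with its set of coordinates and write $\alpha',\alpha''$ for its children.

For each coordinate, a probe stores $M(D+2A)$ independent uniform points of $[-A,D+A]$. A *label* at $\alpha$ selects the index of one stored point for each $i\in\alpha$. It restricts to a label at every descendant. We identify a root label with the point $z\in\mathbb R^d$ that it selects.

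Each internal node has a random function $U_\alpha$ on its labels, and the root has an additional one, $U_*$. The values of each function are uniform on $(0,1)$ and $\tau$-wise independent. The functions are independent of each other and of the stored points. By Lemma C.2, each is described by $\tau$ numbers.

**Log-weights.** Fix a label and an input $x$. At a leaf, put $\xi_i:=z_i-x_i$ and $\ell_{\{i\}}:=\log(\varphi(\xi_i)/M)$. At an internal node, put
$$t_\alpha:=\log\frac{U_\alpha}{M}-\ell_{\alpha'}-\ell_{\alpha''},\qquad \ell_\alpha:=\log\frac{g(t_\alpha)e^{-t_\alpha}}{M}.\tag{3}$$
Only a small fraction of pairs have a moderate value of $t_\alpha$. Formula (3) assigns these pairs the weight that compensates for discarding the others.

**Costs.** The *cost* of the label is
$$S_\alpha:=\log\sum_{i\in\alpha}2\cosh\xi_i+\log\sum_{i\in\alpha}\exp\Big(\sum_{\beta:\,i\in\beta\subseteq\alpha}\cosh\frac{t_\beta}w\Big),\tag{4}$$
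where $\beta$ ranges over internal nodes. Both terms are nonnegative and can only increase from a child to its parent. Hence the labels whose cost is below a given bound can be listed from the leaves upward.

**Weights.** For a root label $z$, write $\ell_z$ and $S_z$ for its log-weight and cost. Define its *score* and *margin* by
$$\zeta_z:=\ell_z+\log\nu-\log U_*(z),\qquad m_z:=\min\{\zeta_z,\ A-3-S_z\}.$$
With $[y]:=\min\{1,\max\{0,y\}\}$, its weight is
$$\omega_z(x):=f(\zeta_z)\cdot[A-3-S_z]\cdot\min_{z'\ne z}[-m_{z'}],\tag{5}$$
where $z'$ ranges over the root labels of the same probe.

The first factor is the gate from (2). The second turns a label off before it leaves the list. The third turns it off before another label becomes active.

All of $\ell_\alpha,t_\alpha,S_\alpha$ are smooth in $x$, so every $\omega_z$ is locally Lipschitz on $\mathbb R^d$. If $\omega_z>0$, then $m_z>0$ and all other margins are negative, so the probe is single-queried. Labels with margin at most $-1$ have no effect on (5). It therefore suffices to list the labels with cost below $A-2$, as Algorithm 1 does.

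### 3.3 Examples

**Example 3.5 (Short Ramp).** Let $f_0(t):=3(1-e^{-t})^2$ for $t\ge0$, and $f_0(t):=0$ otherwise. This is a good gate of height $6$. It gives the Lipschitz constant $(1/\sqrt{2\pi}+\varepsilon)/\sigma$ with $O(\varepsilon^{-2}dL^{1+\gamma})$ queries.

**Example 3.6 (Long Ramp).** For $b>0$, let $f(t):=\frac1b\int_0^be^yf_0(t-y)\,dy$. This is a good gate of height $6e^b$. With $g_0(t):=f_0(t)e^{-t}$, which is a probability density,
$$(f'(t)-f(t))e^{-t}=\frac{g_0(t)-g_0(t-b)}b ,$$
so the defect is at most $2/b$. Taking $b=2/\varepsilon$ gives $\sigma\|\nabla V\|\le I(V)+2\varepsilon$ with $e^{O(1/\varepsilon)}dL^{1+\gamma}$ queries.

## 4 Optimality

### 4.1 A Router Cannot Be Single-Queried

One probe makes at most one query, but a normalized average needs many. This is already true if it only has to distinguish opposite faces of the cube.

**Proposition 4.1.** Let $Q_i(z):=\mathbf 1_{z_i>1/2}$. Suppose that a $k$-queried router satisfies, for every $i$, $V(x;Q_i)<1/2$ when $x_i=0$ and $V(x;Q_i)>1/2$ when $x_i=1$. Then $k\ge d+1$.

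*Proof.* The map $F(x):=(V(x;Q_i))_{i\le d}$ is continuous. By compactness, the inequalities on the faces hold with a uniform gap. The Poincaré–Miranda theorem states that a continuous map from the cube to $\mathbb R^d$ has a zero if its $i$th coordinate has opposite signs on the two $i$th faces, for every $i$. Applying it to $F-y$ shows that the image of $F$ contains every $y$ close to $(1/2,\dots,1/2)$.

Each $F(x)$ is a convex combination of at most $k$ points of $\{0,1\}^d$. The image is therefore covered by finitely many polytopes of dimension at most $k-1$. Since it has an interior point, $k-1\ge d$. ∎

The hypothesis holds whenever the router approximates these $d$ Gaussian smoothings with error below $\Phi(1/(2\sigma))-1/2$.

### 4.2 The Certificate Is Sharp

If $Q$ is the indicator of a halfspace, the first inequality in (1) is an equality. The second is an equality on the boundary of the halfspace. Consequently, for routers with the fidelity property, neither the profile $I$ nor the constant $1/\sqrt{2\pi}$ can be improved as $\varepsilon\to0$.

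## 5 Certified Prediction

Given scores $Q_c:\mathbb R^d\to[0,1]$ for finitely many classes, predict the class that maximizes $V(x;Q_c)$. All classes use the same query points.

**Corollary 5.1.** Use the Long Ramp with $b=2/\varepsilon$ and a table that satisfies properties 1–3 of Theorem 3.4. Define
$$\Lambda_\varepsilon(p):=\int_{1/2}^p\frac{dq}{I(q)+2\varepsilon}.$$
For any classifier and any $x$, let $p_1>p_2$ be the two largest smoothed scores. Then the prediction is the same at every $x'\in[0,1]^d$ with
$$\|x'-x\|<\frac\sigma2\big(\Lambda_\varepsilon(p_1)-\Lambda_\varepsilon(p_2)\big).$$

*Proof.* Each $\Lambda_\varepsilon(V(\cdot\,;Q_c))$ is Lipschitz, and its gradient has norm at most $1/\sigma$ almost everywhere. The cube is convex, so each is $(1/\sigma)$-Lipschitz. Within the stated radius, the largest of these functions cannot be overtaken. ∎

As $\varepsilon\to0$, we have $\Lambda_\varepsilon\to\Phi^{-1}$, and the radius becomes that of Cohen et al. (2019). Here $p_1$ and $p_2$ are finite sums, so no confidence interval is involved. The corollary remains valid if the classifier is trained through the router, or is chosen by an adversary who knows the table.

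## 6 Conclusion

**Gated Deterministic Smoothing** reproduces the Gaussian $\ell_2$ certificate with a nearly optimal number of black-box queries and polynomial additional computation. Weights that vanish at the switching boundary make each probe continuous after its randomness is fixed. Their unbiased derivatives then let a finite average inherit the Gaussian gradient bound.

Three questions remain. The first is to construct a table explicitly. The second is to close the logarithmic gap to the lower bound $d+1$. The third is to reduce the exponent of the running time, which is large in our analysis. We make no claim that the present algorithm is practical.

## References

- Bellare, M. and Rompel, J. Randomness-efficient oblivious sampling. FOCS, 1994.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
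- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Corenflos, A., Thornton, J., Deligiannidis, G., and Doucet, A. Differentiable particle filtering via entropy-regularized optimal transport. ICML, 2021.
- Duffield, N., Lund, C., and Thorup, M. Learn more, sample less: control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 2005.
- Dym, N., Lawrence, H., and Siegel, J. W. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
- Horváth, M., Müller, M. N., Fischer, M., and Vechev, M. (De-)randomized smoothing for decision stump ensembles. NeurIPS, 2022.
- Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. Spherical cubes: optimal foams from computational hardness amplification. *Communications of the ACM*, 2012.
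- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 2005.
- Levine, A. and Feizi, S. (De)randomized smoothing for certifiable defense against patch attacks. NeurIPS, 2020.
- Levine, A. and Feizi, S. Improved, deterministic smoothing for $\ell_1$ certified robustness. ICML, 2021.
- Levine, A. and Feizi, S. Provable adversarial robustness for fractional $\ell_p$ threat models. AISTATS, 2022.
- Lindsten, F. et al. Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*, 2017.
- Newman, I. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- Rogers, C. A. A note on coverings. *Mathematika*, 1957.
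- Salman, H. et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
- Sornwanee, T. Unbiased single-queried gradient for combinatorial objective. arXiv:2602.05119, 2026.
- Tran Huu, T. et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.
- Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., and Vinodchandran, N. V. Geometry of rounding. arXiv:2211.02694, 2022.
- Wagner, D. A generalized birthday problem. CRYPTO, 2002.

# Appendix

We work in the rescaled setting of Section 3.2. The letter $C$ denotes absolute constants that do not depend on $C_0$. Put $\kappa:=e^T/M\le e^{-A}$ and $\rho:=e^{-A}$.

## A Properties of One Probe

**Lemma A.1 (Derivatives).** Put $\eta_\beta:=\sinh(t_\beta/w)/w$. For a label at $\alpha$ and $i\in\alpha$,
$$\partial_i\ell_\alpha=c_i\xi_i,\qquad c_i:=\prod_{\beta:\,i\in\beta\subseteq\alpha}(1+\eta_\beta),\qquad \partial_iS_\alpha=c_i'\xi_i+r_i,\tag{6}$$
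where $c_i'$ depends only on the $t_\beta$, the $r_i$ depend only on $\xi$, and $\sum_i|r_i|\le1$. Moreover:

1. If the second term of (4) is below $A$, then $|c_i|\le K$ and $|c_i'|\le K^2$.
2. If $S_\alpha<A$, then $|\xi_i|<A$ and $|t_\beta|<T$ throughout the subtree, and every log-weight in it is at most $\log\kappa$.
3. If $S_\alpha<A$, then the gradients and Hessians of $\ell_\alpha$ and $S_\alpha$ have norm at most $B:=(2dA)^C$.

*Proof.* At a leaf, $\partial_i\ell_{\{i\}}=\xi_i$. Differentiating (3) gives
$$\nabla t_\beta=-\nabla\ell_{\beta'}-\nabla\ell_{\beta''},\qquad \nabla\ell_\beta=-(1+\eta_\beta)\nabla t_\beta .$$
This proves the formula for $c_i$. It also gives $\partial_it_\beta=-\xi_i\prod_{\delta:\,i\in\delta\subsetneq\beta}(1+\eta_\delta)$ for $i\in\beta$.

The first term of (4) has partial derivatives $r_i=-\sinh\xi_i/\sum_{j\in\alpha}\cosh\xi_j$. The second has gradient $\sum_j\pi_j\sum_{\beta:\,j\in\beta\subseteq\alpha}\eta_\beta\nabla t_\beta$, where $\pi$ is the softmax of the path sums in (4). This proves (6).

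Under the hypothesis of item 1, every path sum is below $A$. Hence $\sum|\eta_\beta|\le A/w=\log K$ along each path. Any product of distinct factors $1+\eta_\beta$ from one path then has absolute value at most $K$. Thus $|c_i|\le K$ and $|c_i'|\le K\log K\le K^2$.

Item 2 follows from $2\cosh y\ge e^{|y|}$ and $g\le1$. The latter holds because the normalizing constant of $g$ is at least $2we^{-\cosh1}>e^{-1}$.

For item 3, differentiate once more, using $\partial_j\xi_i=-\mathbf 1_{i=j}$, the identity $\partial_j\eta_\beta=w^{-2}\cosh(t_\beta/w)\,\partial_jt_\beta$, and the derivative of the softmax. Count a product of factors $1+\eta_\beta$ from one path as a single factor, bounded by $K\le A$. Every first or second partial derivative is then a sum of at most $(2d)^C$ terms. Each term has at most $C$ factors, all bounded by $A$. ∎

We take $C_0$ large enough that
$$d,\ D,\ H,\ 1/\varepsilon,\ A,\ B\ \le\ e^{A/100}.\tag{7}$$

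**Corollary A.2 (Stability).** Suppose that $\|x-x'\|\le\rho$ and $S_\alpha(x)<A-1$. Then $S_\alpha<A$ on the segment from $x$ to $x'$. Along this segment, $\ell_\alpha$, $S_\alpha$ and their gradients change by at most $B\rho\le1/4$.

*Proof.* Lemma A.1 applies until $S_\alpha$ first reaches $A$. Up to that point, $S_\alpha$ has increased by at most $B\rho<1$, so there is no such point. ∎

Let $\Pi$ be the law under which the $\xi_i$ are standard normal, the $t_\beta$ have density $g$, and all are independent. By (4) and (6), the quantities $S$, $\nabla\ell$ and $\nabla S$ at the root are functions of $(\xi,t)$. They therefore make sense under $\Pi$.

**Lemma A.3 (Unbiasedness).** Fix $x\in X$. Let $\psi(\xi,t,\zeta)$ be measurable, either nonnegative or bounded, and zero unless $S<A$ and $\zeta>-2$. Summing over the root labels of one probe,
$$\mathbb E\sum_z\psi(\xi,t,\zeta_z)=\nu\,\mathbb E_\Pi\int_{-2}^\infty\psi(\xi,t,\zeta)e^{-\zeta}d\zeta .$$

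*Proof.* Fix a label. Its stored points and its uniform variables are independent, since each function is evaluated only once. We change variables from the leaves upward.

Each $\xi_i$ has density $1/(D+2A)$ on a range containing $(-A,A)$. Given the variables below $\beta$, the variable $t_\beta$ has density
$$Me^{t_\beta+\ell_{\beta'}+\ell_{\beta''}}\quad\text{on}\quad t_\beta<-\log M-\ell_{\beta'}-\ell_{\beta''}.$$
When the children's log-weights are at most $\log\kappa$, this range contains $(-T,T)$, because $M\ge e^{3T}$. Finally, when $S<A$, the score has conditional density $\nu e^{\ell_z}e^{-\zeta}$ on a range containing $(-2,\infty)$. By Lemma A.1, these ranges cover every point at which $\psi\ne0$.

By (3),
$$e^{\ell_\beta}\cdot Me^{t_\beta+\ell_{\beta'}+\ell_{\beta''}}=g(t_\beta)\,e^{\ell_{\beta'}}e^{\ell_{\beta''}}.$$
The product of all the densities therefore telescopes to
$$\nu e^{-\zeta}\prod_\beta g(t_\beta)\prod_i\frac{\varphi(\xi_i)}{M(D+2A)}.$$
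There are $(M(D+2A))^d$ labels, which gives the claim. ∎

**Lemma A.4 (The law $\Pi$).** For every unit vector $u$:

1. $\Pi(S>A-5)\le e^{-A/3}$.
2. $\mathbb E_\Pi[\partial_u\ell\mid\xi]=\langle\xi,u\rangle$ and $\mathbb E_\Pi(\partial_u\ell-\langle\xi,u\rangle)^2\le\varepsilon^2$.
3. $\mathbb E_\Pi\big[\mathbf 1_{S<A}(1+|\partial_u\ell|+|\partial_uS|)^p\big]\le p!\,(CK^2)^p$ for every integer $p\ge2$.

*Proof.* Let $h:=\lceil\log_2d\rceil\le A$.

For item 1, $\mathbb E\exp(\frac12\cosh(t_\beta/w))$ is a finite absolute constant. Independence of $\xi$ and $t$, together with subadditivity of the square root, gives $\mathbb E_\Pi e^{S/2}\le2\sqrt d\cdot dC^h\le(2d)^{C}$. Apply Markov's inequality and take $C_0$ large.

For item 2, the $\eta_\beta$ are independent and symmetric, with variance at most $C/w^2$. Hence $\mathbb Ec_i=1$ and
$$\mathbb E(c_i-1)^2\le(1+C/w^2)^h-1\le\varepsilon^2 .$$
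The $c_i$ are independent of $\xi$. The mean square in question is therefore $\sum_iu_i^2\,\mathbb E(c_i-1)^2$.

For item 3, bound $\mathbf 1_{S<A}$ by the indicator that the second term of (4) is below $A$, and condition on $t$. By Lemma A.1, $\sum_ic_i\xi_iu_i$ and $\sum_ic_i'\xi_iu_i$ are then centered Gaussians with standard deviations at most $K$ and $K^2$. Also $|\sum_ir_iu_i|\le1$. The claim follows from Gaussian moments. ∎

**Lemma A.5 (Mass and list size).** Fix $x\in X$. Let $\mu_\alpha$ be the sum of $e^{\ell_\alpha}$ over the labels at $\alpha$ with $S_\alpha<A$.

1. $\mathbb E\mu_\alpha^2\le2$ for every $\alpha$.
2. With probability at least $1-32d\,2^{-\tau}$, every internal node has at most $3Me^T$ labels with $S_\alpha<A$.

*Proof.* Condition on the randomness below an internal node $\alpha$. Only pairs of child labels with cost below $A$ can contribute to $\mu_\alpha$. Their contributions are $\tau$-wise independent and lie in $[0,\kappa]$. By the density calculation in Lemma A.3, each has mean at most $e^{\ell_{\alpha'}+\ell_{\alpha''}}$. So $\mu_\alpha$ has conditional mean at most $\mu_{\alpha'}\mu_{\alpha''}$, and conditional variance at most $\kappa\mu_{\alpha'}\mu_{\alpha''}$. At a leaf, the same statements hold with $1$ in place of this product.

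The two subtrees are independent. Thus $\mathbb E\mu_\alpha\le1$ and $\mathbb E\mu_\alpha^2\le\mathbb E\mu_{\alpha'}^2\,\mathbb E\mu_{\alpha''}^2+\kappa$. Induction over the fewer than $2d$ nodes gives $\mathbb E\mu_\alpha^2\le(1+\kappa)^{2d}\le2$.

For item 2, note that $\kappa\tau d^2\le1/200$ by (7). Suppose that $\mu_{\alpha'}\mu_{\alpha''}\le2$. Apply Lemma C.1(b) to the contributions divided by $\kappa$. It gives
$$\mu_\alpha\le\mu_{\alpha'}\mu_{\alpha''}+\frac1{4d},$$
except with conditional probability at most $8(48\kappa\tau d^2)^{\tau/2}\le8\cdot2^{-\tau}$. The same estimate applies at a leaf. As long as these inequalities hold, all masses and all products of sibling masses are at most $(1+1/(4d))^{2d}\le2$.

A pair can have cost below $A$ only if $U_\alpha<Me^Te^{\ell_{\alpha'}+\ell_{\alpha''}}$. The number of such pairs has conditional mean at most $2Me^T$. By Lemma C.1(b), it exceeds $3Me^T$ with probability at most $8(3\kappa\tau)^{\tau/2}\le8\cdot2^{-\tau}$. Sum the two failure probabilities over the nodes, from the leaves upward. ∎

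## B Deferred Proofs

### B.1 Proof of Theorem 3.4

We prove the theorem with errors $C\varepsilon$, for $\varepsilon$ below a small absolute constant. Running the construction with $\varepsilon$ divided by an absolute constant then gives the stated form.

Put $N:=n\nu$. Fix a Borel function $Q_0$ with values in $[0,1]$. It is used only for fidelity, and one may take $Q_0\equiv1$ for properties 1–3.

**Step 1: Nets and regular probes.** Choose a net in $X$ and a net in the unit sphere, each with covering radius below $\rho$ and at most $e^{2dA}$ points. Let $\lambda$ range over the grid $\{0,\varepsilon,2\varepsilon,\dots,\lceil\varepsilon^{-2}\rceil\varepsilon\}$.

Fix net points $x_0,u_0$ and one probe. In Steps 1–3, all quantities are evaluated at $x_0$. A root label is *near* if $m_z>-2$, that is, if $\zeta_z>-2$ and $S_z<A-1$. Let $J$ be the number of near labels. The probe is *regular* if $J=0$, or if $J=1$ and its near label has cost at most $A-5$.

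Given everything except $U_*$, a label with $S_z<A-1$ is near with probability $e^2\nu e^{\ell_z}$. These events are pairwise independent. Lemma A.5 therefore gives $\mathbb E[J(J-1)]\le2e^4\nu^2$. Combining this with Lemmas A.3 and A.4(1),
$$\mathbb EJ\le e^2\nu,\qquad \mathbb E[J\mathbf 1_{\mathrm{irregular}}]\le2e^4\nu^2+e^2\nu e^{-A/3}\le C\nu e^{-A/3}.\tag{8}$$

Define the envelope
$$Y:=\max_{z\text{ near}}\big(1+|\partial_{u_0}\ell_z|+|\partial_{u_0}S_z|\big),$$
with $Y:=0$ when $J=0$. Then $Y\le1+2B$. Bounding a maximum of $p$th powers by their sum, Lemmas A.3 and A.4(3) give
$$\mathbb EY^p\le\nu\,p!\,(CK^2)^p\qquad(p\ge2).\tag{9}$$

**Step 2: Means.** For $Q\in\{1,Q_0\}$ and $\lambda$ in the grid, consider the three functions
$$\Psi_1:=f(\zeta)Q(x_0+\xi),\qquad \Psi_2:=f'(\zeta)\,\partial_{u_0}\ell\;Q(x_0+\xi),\qquad \Psi_3:=\big(f'(\zeta)\,\partial_{u_0}\ell-\lambda f(\zeta)\big)_+ .$$
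They vanish for $\zeta\le0$, and $|\Psi_j|\le HY$ at near labels. Let $R_j$ be the value of $\Psi_j$ at the near label when the probe is regular and $J=1$. Otherwise, let $R_j:=0$.

The difference between $R_j$ and $\sum_{z\text{ near}}\Psi_j$ is at most $H(1+2B)J\mathbf 1_{\mathrm{irregular}}$ in absolute value. By (7) and (8), this bound has mean at most $\varepsilon\nu$. The same calculation gives
$$\mathbb E[HY\mathbf 1_{\mathrm{irregular}}]\le\varepsilon\nu.\tag{10}$$

Lemma A.3 evaluates the mean of $\sum_{z\text{ near}}\Psi_j$ as $\nu$ times an integral restricted to $S<A-1$. Both $f$ and $f'$ integrate to $1$ against $e^{-\zeta}$. Removing the restriction therefore changes the integral by at most
$$\mathbb E_\Pi\big[(1+|\partial_{u_0}\ell|)\mathbf 1_{S\ge A-1}\big]\le3e^{-A/6}\le\varepsilon,$$
by Cauchy–Schwarz and Lemma A.4. Hence
$$\big|\mathbb ER_j/\nu-\overline\Psi_j\big|\le2\varepsilon,\qquad \overline\Psi_j:=\mathbb E_\Pi\int_0^\infty\Psi_je^{-\zeta}d\zeta .\tag{11}$$

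By Lemma A.4(2),
$$\overline\Psi_1=v(x_0;Q),\qquad \overline\Psi_2=\mathbb E[\langle\xi,u_0\rangle Q(x_0+\xi)]=\partial_{u_0}v(x_0;Q).$$
For the third function, replace $\partial_{u_0}\ell$ by the standard normal variable $G:=\langle\xi,u_0\rangle$. By the same lemma, this costs at most $\varepsilon$. If $\lambda=0$, use $(f'G)_+=f'G_+$. If $\lambda>0$, use $(f'G-\lambda f)_+\le f\,(G-\lambda)_++|f'-f||G|$. We obtain
$$\overline\Psi_3\le\mathbb E(G-\lambda)_++\theta\mathbf 1_{\lambda>0}+\varepsilon .\tag{12}$$

**Step 3: Concentration.** Each of the variables $R_1,R_2,R_3$, $\mathbf 1_{J\ge1}$ and $HY\mathbf 1_{\mathrm{irregular}}$ is at most $HY$ in absolute value. The probes are independent. By (9) and Lemma C.1(a), the sum of any one of these variables over the $n$ probes is within $\varepsilon N$ of its mean, except with probability
$$2\exp\Big(-\frac{\varepsilon^2N}{CH^2K^4}\Big)\le2e^{-C_0dA/C}.$$
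There are at most $e^{6dA}$ such sums, over all choices of $x_0,u_0,\lambda$ and $Q\in\{1,Q_0\}$.

We also require the event in Lemma A.5(2) for every probe and every $x_0$. Since $n\le e^{2A}$, this fails with probability at most $32d\,e^{4dA}2^{-\tau}$.

For large $C_0$, all these events hold with probability at least $1-2^{-d}$. Fix a table for which they do. At each pair of net points, (8) and (10) show that at most $9N$ probes have a near label, and that
$$\sum_{\text{irregular probes}}HY\le2\varepsilon N.\tag{13}$$

**Step 4: Queries and time.** Let $x\in X$, and choose $x_0$ with $\|x-x_0\|<\rho$. By Corollary A.2, a label with $m_z(x)>-1$ is near at $x_0$. Each probe makes at most one query, so there are at most
$$9N=O(H^2K^4\varepsilon^{-2}dA)=O(H^2\varepsilon^{-2}dL^{1+\gamma})$$
queries at $x$.

The same corollary shows that a label with $S_\alpha(x)<A-2$ has $S_\alpha(x_0)<A$. Every list in Algorithm 1 therefore has length at most $\max\{3Me^T,M(D+2A)\}$. Testing all pairs, at all nodes of all probes, takes $e^{O(A+T)}$ operations. The size of the table obeys the same bound. Since $A+T=O(L/\gamma+\varepsilon^{-1}\sqrt L\log(2L))$, this gives the bounds in properties 1 and 2.

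**Step 5: From the nets to all inputs.** By Rademacher's theorem, the finitely many weights are all differentiable at almost every $x\in X$. Fix such an $x$ and a unit vector $u$. Choose net points $x_0,u_0$ at distance below $\rho$ from them. Throughout the open ball of radius $\rho$ about $x_0$, labels that are not near have margin at most $-1$.

Consider a regular probe with near label $z$. On this ball $S_z<A-4$, so the last two factors in (5) equal $1$. Thus
$$\omega_z(x)=f(\zeta_z(x)),\qquad \partial_u\omega_z(x)=f'(\zeta_z(x))\,\partial_u\ell_z(x).$$
By Corollary A.2, the quantities $\omega_zQ(z)$, $\partial_u\omega_zQ(z)$ and $(\partial_u\omega_z-\lambda\omega_z)_+$ differ from $R_1,R_2,R_3$ by at most $CHB^2\rho/\varepsilon\le\varepsilon$. No regularity of $Q$ is needed, because $z$ does not move. There are at most $9N$ such probes.

Next consider an irregular probe. A weight that vanishes at $x$ has zero gradient there, since the weights are nonnegative. At most one weight $\omega_z$ is positive, and it is at most $H$. Clipping and taking minima do not increase the largest absolute one-sided derivative of their arguments. The product rule in (5) and Corollary A.2 therefore give
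$$|\partial_u\omega_z(x)|\le2H\max_{z'\text{ near}}\big(|\partial_u\ell_{z'}(x)|+|\partial_uS_{z'}(x)|\big)\le2HY .$$
By (13), the irregular probes contribute at most $4\varepsilon N$ to each of the three sums.

Finally, the gradient and Hessian of $v(\cdot\,;Q)$ have norm at most $2$. So replacing $(x_0,u_0)$ by $(x,u)$ changes $\overline\Psi_1$ and $\overline\Psi_2$ by at most $\varepsilon$. Combining these estimates with (11), (12) and Step 3, we get, for $Q\in\{1,Q_0\}$ and every $\lambda$ in the grid,
$$\Big|\frac1N\sum_z\omega_zQ(z)-v(x;Q)\Big|\le C\varepsilon,\qquad \Big|\frac1N\sum_z\partial_u\omega_z\,Q(z)-\partial_uv(x;Q)\Big|\le C\varepsilon,\tag{14}$$
$$\frac1N\sum_z(\partial_u\omega_z-\lambda\omega_z)_+\le\mathbb E(G-\lambda)_++\theta\mathbf 1_{\lambda>0}+C\varepsilon .\tag{15}$$
These sums run over all probes. By continuity, the first inequality in (14) holds at every $x\in X$.

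**Step 6: Normalization and fidelity.** Let $W:=\sum_z\omega_z$. Taking $Q\equiv1$ in (14) gives $|W/N-1|\le C\varepsilon\le1/2$ everywhere, and $\|\nabla W\|/N\le C\varepsilon$ almost everywhere. Hence the functions $p_z:=\omega_z/W$ form a router. Taking $Q=Q_0$ in (14) and using the quotient rule proves property 4.

**Step 7: Robustness.** Now let $Q:\mathbb R^d\to[0,1]$ be arbitrary. It may depend on the table. Proposition 3.2, inequality (15), and $\theta\le2$ give
$$\partial_uV\le\lambda V+\mathbb E(G-\lambda)_++\theta\mathbf 1_{\lambda>0}+C\varepsilon\tag{16}$$
for every unit vector $u$ and every $\lambda$ in the grid. With $\lambda=0$, this yields $\|\nabla V\|\le1/\sqrt{2\pi}+C\varepsilon$.

For the other bound, we may assume $V(x)\le1/2$, since replacing $Q$ by $1-Q$ changes neither $\|\nabla V\|$ nor $I(V)$. If $V>0$, put $\lambda_*:=-\Phi^{-1}(V)\ge0$. Then
$$\lambda_*V+\mathbb E(G-\lambda_*)_+=\varphi(\lambda_*)=I(V).$$
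Let $\lambda$ be the largest grid point not exceeding $\lambda_*$. Either $\lambda_*-\lambda\le\varepsilon$, or $\lambda\ge1/\varepsilon$ and $\mathbb E(G-\lambda)_+\le1/(4\lambda)\le\varepsilon$. In both cases,
$$\lambda V+\mathbb E(G-\lambda)_+\le I(V)+\varepsilon .$$
If $V=0$, the last grid point gives the same inequality. Substituting into (16) proves $\|\nabla V\|\le I(V)+\theta+C\varepsilon$. Undoing the rescaling gives property 3. ∎

## C Technical Lemmas

**Lemma C.1 (Tail bounds).**

(a) Let $X_1,\dots,X_n$ be independent, with $\mathbb E|X_j|^p\le\nu\,p!\,b^p$ for every integer $p\ge2$, where $b\ge1$. For $\varepsilon\in(0,1]$,
$$\mathbb P\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|\ge\varepsilon n\nu\Big)\le2\exp\Big(-\frac{\varepsilon^2n\nu}{6b^2}\Big).$$

(b) Let $\tau\ge4$ be even, and let $Z$ be a sum of $\tau$-wise independent variables in $[0,1]$. For $a>0$,
$$\mathbb P(|Z-\mathbb EZ|\ge a)\le8\Big(\frac{\tau\,\mathbb EZ+\tau^2}{a^2}\Big)^{\tau/2}.$$

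*Proof.* Bernstein's inequality (Boucheron et al., 2013, Section 2.8) states that if $\sum_j\mathbb E|X_j|^p\le\frac12p!\,s\,b^{p-2}$ for all $p\ge2$, then a deviation of at least $y$ has probability at most $2\exp(-y^2/(2s+2by))$. Taking $s=2n\nu b^2$ and $y=\varepsilon n\nu$ gives (a). Part (b) is Lemma 2.3 of Bellare and Rompel (1994). ∎

**Lemma C.2 (Storing a random function).** Number the labels by distinct positive integers. Let $a_0,\dots,a_{\tau-1}$ be independent and uniform on $[0,1)$. Then the values
$$U(j):=\sum_{r=0}^{\tau-1}a_rj^r\bmod1$$
are uniform and $\tau$-wise independent.

*Proof.* Any $\tau$ distinct integers give a nonsingular integer Vandermonde matrix. This matrix defines a continuous surjective homomorphism of $(\mathbb R/\mathbb Z)^\tau$ onto itself, and such a map preserves the uniform measure. ∎
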